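# ALMOST-SURE DETECTION OF CONVEXITY FROM A SINGLE MOMENT BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that a function is observed repeatedly, with Gaussian noise of known covariance, at finitely many points, and that its values there are drawn from a normal prior. Jian, Henderson, and Hunter (2014) showed that the posterior probability that these values are convex converges almost surely to the indicator that they are. We prove this by summing one inequality: the error of the posterior probability, multiplied by a positive random weight that does not depend on the iteration $n$, has mean $O(n^{-2})$. The proof needs no martingale, no law of large numbers, and no formula for the posterior, and it shows that the errors are almost surely summable. The argument also covers an unknown covariance with a proper normal-inverse-Wishart prior, and the plain Monte Carlo estimator of the posterior probability.

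## 1 INTRODUCTION

Suppose that a simulation returns noisy values of a function at $r$ design points, and we ask whether some convex function passes through the true values. Jian, Henderson, and Hunter (2014) model the true values as a normal random vector $\boldsymbol f$. After $n$ replications they report the posterior probability $p_n$ that $\boldsymbol f$ lies in the cone $\mathbb C$ of convex vectors. Their Theorem 1 states that, for Gaussian noise with known positive definite covariance,

$$p_n-\mathbb 1\{\boldsymbol f\in\mathbb C\}\to0\quad\text{a.s.}\tag{1}$$

This guarantees that the procedure gives the right answer in the limit. Our aim is an elementary proof of (1).

Earlier arguments relevant to (1) are of three kinds. The first works with the explicit posterior. The proof sketched by Jian, Henderson, and Hunter (2014) obtains convergence in probability from the asymptotics of the posterior mean and covariance, treating the interior and exterior of $\mathbb C$ separately. It then applies the martingale convergence theorem. Jian and Henderson (2020) extend the result to unknown covariance, with a full proof in an online supplement that we have not consulted.

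The second kind is due to Doob (1949); see Miller (2018) for a detailed account. By the law of large numbers, $\boldsymbol f$ is almost surely a function of the infinite data sequence. Lévy's zero-one law says that the conditional probability of any event determined by that sequence converges almost surely to its indicator, and (1) follows. This is the shortest derivation we know, and it applies to every prior and every Borel set. However, Lévy's law is itself the general form of (1). The work lies in its proof, which uses martingale convergence, or a maximal inequality together with an approximation argument.

The third kind transfers the accuracy of a test or an estimator to the posterior. Schwartz (1965) and Kleijn (2017, Lemma 2.2) use tests, combined with conditions on prior mass. Fong and Yiu (2024, Proposition 2), in the setting of martingale posteriors, combine Markov's inequality with a strongly consistent estimator. Closest to our argument is the observation that, by the triangle inequality, a posterior draw is nearly as accurate as any estimator (Jalal et al. 2021; Kumar et al. 2025, Section 2.4).

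We borrow that observation, along with the use of summable fourth moments from Cantelli's (1917) proof of the strong law. What we add is to weight the error in (1) by a margin that separates $\boldsymbol f$ from the boundary of $\mathbb C$. The weighted errors have summable means, so almost-sure convergence follows in one step, with no distinction between convex and nonconvex $\boldsymbol f$. In effect, the moment bound that would give only the first step of Doob's argument gives the whole theorem.

Section 2 sets out the model and Section 3 defines the margin. Section 4 contains the proof, Section 5 gives two extensions, and Section 6 discusses the argument.

Throughout, $\|\cdot\|$ is the Euclidean norm, $A^T$ is the transpose of $A$, and $\mathbb 1\{\cdot\}$ is an indicator.

## 2 MODEL, ASSUMPTIONS, AND NOTATION

Fix design points $\boldsymbol x_1,\dots,\boldsymbol x_r\in\mathbb R^d$, and let $\boldsymbol f\in\mathbb R^r$ be the random vector of function values at these points. Iteration $j$ yields the observation $\boldsymbol Y_j=\boldsymbol f+\boldsymbol\xi_j$. We assume the following.

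1. The prior distribution of $\boldsymbol f$ has a density on $\mathbb R^r$.
2. Given $\boldsymbol f$, the vectors $\boldsymbol\xi_1,\boldsymbol\xi_2,\dots$ are i.i.d. $N(\boldsymbol 0,\Gamma)$, where $\Gamma$ is known.

The model of Jian, Henderson, and Hunter (2014) is the case of the prior $N(\mu_0,\Lambda_0)$. Their updating formulas invert $\Lambda_0$, so this prior has a density. (We treat singular $\Lambda_0$ after Theorem 1.) If the design points or prior parameters come from a preliminary study, we condition on them throughout.

Let $\mathscr A_n=\sigma(\boldsymbol Y_1,\dots,\boldsymbol Y_n)$, and let $\Pi_n$ be the posterior, that is, the conditional distribution of $\boldsymbol f$ given $\mathscr A_n$. Thus $p_n=\Pi_n(\mathbb C)$. Almost-sure statements refer to the joint law of $\boldsymbol f$ and the data.

Put $\bar{\boldsymbol Y}_n=n^{-1}\sum_{j=1}^n\boldsymbol Y_j$ and $e_n=\|\boldsymbol f-\bar{\boldsymbol Y}_n\|^4$. Since $\bar{\boldsymbol Y}_n-\boldsymbol f$ has the same distribution as $\boldsymbol\xi_1/\sqrt n$,

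$$E e_n=\frac{M}{n^2},\qquad\text{where } M=E\|\boldsymbol\xi_1\|^4<\infty.\tag{2}$$

## 3 CONVEXITY

As in Jian, Henderson, and Hunter (2014), $\mathbb C$ is the set of $\boldsymbol y\in\mathbb R^r$ for which there are slopes $\boldsymbol a_1,\dots,\boldsymbol a_r\in\mathbb R^d$ with

$$y_j\ge y_i+\boldsymbol a_i^T(\boldsymbol x_j-\boldsymbol x_i)\quad\text{for all } i,j.$$

The slopes can be removed one coordinate $t$ at a time, by Fourier–Motzkin elimination. Each inequality involving $t$ bounds it from below or above by a linear form in the other variables. A suitable $t$ exists exactly when every lower bound is at most every upper bound, and this is again a finite system of homogeneous linear inequalities. After removing all the slopes, discarding trivial inequalities and rescaling, we have

$$\mathbb C=\{\boldsymbol y:\boldsymbol c_k^T\boldsymbol y\ge0,\ k=1,\dots,K\}$$

for some unit vectors $\boldsymbol c_1,\dots,\boldsymbol c_K$, possibly with $K=0$. Define the *margin*

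$$\delta(\boldsymbol y)=\min\{1,|\boldsymbol c_1^T\boldsymbol y|,\dots,|\boldsymbol c_K^T\boldsymbol y|\}.$$

It vanishes only on finitely many hyperplanes, so $\delta(\boldsymbol f)>0$ a.s. by Assumption 1.

If exactly one of $\boldsymbol y,\boldsymbol z$ lies in $\mathbb C$, then for some $k$ one of $\boldsymbol c_k^T\boldsymbol y$, $\boldsymbol c_k^T\boldsymbol z$ is negative and the other is not. In that case $\delta(\boldsymbol y)\le|\boldsymbol c_k^T(\boldsymbol z-\boldsymbol y)|\le\|\boldsymbol z-\boldsymbol y\|$. Hence, for all $\boldsymbol y,\boldsymbol z\in\mathbb R^r$,

$$\delta(\boldsymbol y)^4\,\big|\mathbb 1\{\boldsymbol z\in\mathbb C\}-\mathbb 1\{\boldsymbol y\in\mathbb C\}\big|\le\|\boldsymbol z-\boldsymbol y\|^4.\tag{3}$$

## 4 ASYMPTOTIC VALIDITY

**Theorem 1** Under Assumptions 1 and 2, $\sum_{n\ge1}|p_n-\mathbb 1\{\boldsymbol f\in\mathbb C\}|<\infty$ a.s. In particular, $p_n-\mathbb 1\{\boldsymbol f\in\mathbb C\}\to0$ a.s.

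*Proof.* Take $\boldsymbol y=\boldsymbol f$ in (3) and integrate over $\boldsymbol z$ with respect to $\Pi_n$. By the triangle inequality and $(a+b)^4\le8a^4+8b^4$,

$$\delta(\boldsymbol f)^4\,\big|p_n-\mathbb 1\{\boldsymbol f\in\mathbb C\}\big|\;\le\;\int\|\boldsymbol z-\boldsymbol f\|^4\,\Pi_n(d\boldsymbol z)\;\le\;8\int\|\boldsymbol z-\bar{\boldsymbol Y}_n\|^4\,\Pi_n(d\boldsymbol z)+8e_n .$$

Because $\bar{\boldsymbol Y}_n$ is $\mathscr A_n$-measurable, the last integral is $E(e_n\mid\mathscr A_n)$, whose mean is $Ee_n$. Taking expectations, summing these nonnegative terms, and using (2) gives

$$E\Big[\delta(\boldsymbol f)^4\sum_{n\ge1}\big|p_n-\mathbb 1\{\boldsymbol f\in\mathbb C\}\big|\Big]\le\sum_{n\ge1}\frac{16M}{n^2}<\infty.\tag{4}$$

The quantity in brackets is therefore finite a.s. Since $\delta(\boldsymbol f)>0$ a.s., so is the sum. □

The conclusion also holds for a normal prior with singular covariance. Delete every $\boldsymbol c_k$ for which $\boldsymbol c_k^T\boldsymbol f=0$ a.s. This changes $\mathbb 1\{\boldsymbol f\in\mathbb C\}$, and hence each $p_n$, only on a null set. Each remaining $\boldsymbol c_k^T\boldsymbol f$ is a nonzero constant or has a density. So $\delta(\boldsymbol f)>0$ a.s., and the proof applies unchanged.

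## 5 EXTENSIONS

The proof of (1) is now complete. It used the distributional assumptions only to obtain (2) and $\delta(\boldsymbol f)>0$, which makes it easy to reuse.

### 5.1 Unknown Sampling Variance

Say that $(\boldsymbol f,\Gamma)$ is normal-inverse-Wishart with $\upsilon$ degrees of freedom if $\Gamma^{-1}$ is Wishart with $\upsilon$ degrees of freedom and scale matrix $\Xi^{-1}$, and $\boldsymbol f\mid\Gamma\sim N(\mu,\Gamma/\kappa)$. Here $\Xi$ is positive definite, $\kappa>0$, and $\upsilon\ge r$ is an integer, so the distribution is proper. We use two standard facts about this family.

- After $n$ conditionally i.i.d. $N(\boldsymbol f,\Gamma)$ observations, the posterior is normal-inverse-Wishart with $\upsilon+n$ degrees of freedom (Gelman et al. 2003).
- Each $\Xi_{ii}/\Gamma_{ii}$ is chi-square with $\upsilon-r+1$ degrees of freedom (Muirhead 1982, Theorem 3.2.12).

Convergence in this setting was conjectured by Jian, Henderson, and Hunter (2014) and established by Jian and Henderson (2020). We recover it with summable errors.

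**Theorem 2** Let $(\boldsymbol f,\Gamma)$ have a normal-inverse-Wishart prior as above. Given $(\boldsymbol f,\Gamma)$, let the $\boldsymbol\xi_j$ be i.i.d. $N(\boldsymbol 0,\Gamma)$. Then $\sum_{n\ge1}|p_n-\mathbb 1\{\boldsymbol f\in\mathbb C\}|<\infty$ a.s.

*Proof.* Suppose first that $\upsilon\ge r+4$. The reciprocal of a chi-square variable with at least five degrees of freedom has a finite second moment, so

$$M=E\|\boldsymbol\xi_1\|^4\le 3r\sum_{i=1}^rE\,\Gamma_{ii}^2<\infty .$$

The vectors $\bar{\boldsymbol Y}_n-\boldsymbol f$ and $\boldsymbol\xi_1/\sqrt n$ have the same law given $\Gamma$, so (2) holds. Also, $\boldsymbol f$ has a density. The proof of Theorem 1 therefore applies.

For general $\upsilon\ge r$, condition on $\mathscr A_4$. The conditional model has the same form, with $\upsilon+4$ degrees of freedom, observations $\boldsymbol Y_5,\boldsymbol Y_6,\dots$, and posterior probabilities $p_5,p_6,\dots$. By the first case the series converges with conditional probability one, and hence with probability one. □

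### 5.2 Monte Carlo Estimation

In practice $p_n$ is estimated by the fraction $\hat p_n$ of $m_n$ simulated vectors that lie in $\mathbb C$. Each vector has conditional law $\Pi_n$ given $\boldsymbol f$ and $\mathscr A_n$. Corollary 2 of Jian, Henderson, and Hunter (2014) gives convergence in probability when $m_n\to\infty$. In fact the convergence is almost sure, and $m_n$ need not grow.

**Corollary 3** In the setting of Theorem 1 or Theorem 2, let the sample sizes $m_n\ge1$ be deterministic. Then $\sum_{n\ge1}|\hat p_n-\mathbb 1\{\boldsymbol f\in\mathbb C\}|<\infty$ a.s. If the $m_n$ are bounded, then almost surely $\hat p_n=\mathbb 1\{\boldsymbol f\in\mathbb C\}$ for all large $n$.

*Proof.* Write $I=\mathbb 1\{\boldsymbol f\in\mathbb C\}$. Since $|\hat p_n-I|=I(1-\hat p_n)+(1-I)\hat p_n$, its conditional mean given $\boldsymbol f$ and $\mathscr A_n$ is $|p_n-I|$. So (4) holds with $\hat p_n$ in place of $p_n$, and the series converges a.s. In the setting of Theorem 2, apply this conditionally on $\mathscr A_4$ to the terms with $n\ge5$. Finally, each nonzero term is at least $1/m_n$, so for bounded $m_n$ only finitely many terms are nonzero. □

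## 6 DISCUSSION

First, the weight in (4) cannot be dropped. Take three equally spaced points on a line, so that $\mathbb C$ is the half-space $y_1-2y_2+y_3\ge0$. Let the prior and the noise both be standard normal. Along the normal to this half-space, $\boldsymbol f$ and a posterior draw are jointly Gaussian and centered, with correlation $n/(n+1)$. The unweighted mean error is the probability that their signs differ, namely $\pi^{-1}\arccos(n/(n+1))$. This is of order $n^{-1/2}$ and is not summable. The weight discounts the realizations of $\boldsymbol f$ near the boundary that cause this slow decay.

Second, the proof of Theorem 1 never compares the posteriors at two different iterations. It does not even use that the $\sigma$-fields $\mathscr A_n$ increase, only that $\bar{\boldsymbol Y}_n$ is $\mathscr A_n$-measurable. No martingale argument is therefore implicit in it.

Finally, the argument is less general than Doob's, because it needs $\delta(\boldsymbol f)>0$ a.s. It does not cover, for example, a prior that mixes a density with a point mass at a linear function on the boundary of $\mathbb C$. Such priors lie outside the theorem of Jian, Henderson, and Hunter (2014), and for them Lévy's law remains the natural tool.
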